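# Saddle Points of the Bethe Free Energy Determine How Often Gaussian Message Passing Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe free energy of a Gaussian model can be unbounded from below and still have a local minimum. Such a minimum does not guarantee that message passing converges. We show that the free energy instead determines how often message passing fails. Let every variable be $N$-dimensional, and twist every interaction by an independent random orthogonal matrix, which leaves the variance updates unchanged. We prove that, on every connected graph, message passing is then unstable with probability $\exp(-N\Delta+o(N))$, where $\Delta$ is the difference in Bethe free energy between the lowest saddle point and the local minimum. The exponent is the same for every fixed update order and all damping parameters. On non-bipartite graphs, the undamped parallel algorithm attains it even when only positive definite models are counted. The main step is a sharp large deviation bound for the complex spectrum of a non-backtracking matrix, obtained from the second moment of its loop series.

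## 1. Introduction

Message passing computes the means and approximates the variances of a Gaussian model by local updates. Its fixed points are the stationary points of the Bethe free energy (Yedidia, Freeman, & Weiss, 2000). It converges for diagonally dominant models (Weiss & Freeman, 2001) and, more generally, for pairwise normalizable ones (Malioutov, Johnson, & Willsky, 2006). For other models, convergence can be tested through the spectrum of the iteration (Su & Wu, 2015). A long-standing question is what the free energy itself says about convergence.

Welling and Teh (2001) conjectured that the algorithm converges exactly when the free energy is bounded from below. Cseke and Heskes (2011) showed that boundedness amounts to pairwise normalizability, up to a boundary case, and that the algorithm can converge to a local minimum of an unbounded free energy. They hypothesized that such a minimum is unique and can always be reached with enough damping. Watanabe (2026) recently proved the uniqueness and showed that the other stationary points are saddles. He also refuted the second part with a model that has a local minimum but is unstable under every damping.

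There is a basic obstacle to predicting convergence from the free energy. As Cseke and Heskes observed, the variances and their free energy do not depend on the signs of the interactions, whereas the iteration for the means does. The same is true when the variables are vectors in $\mathbb R^N$ and the signs are replaced by orthogonal matrices. One free energy thus belongs to a whole family of models, and we ask on what fraction of this family the algorithm fails. We show that the fraction is

$$\exp\{-N\,[F(\text{lowest saddle point})-F(\text{local minimum})]+o(N)\}.$$

The hypothesis of Cseke and Heskes therefore holds, even without damping, outside an exceptional set whose size is given by the saddle points.

That the fraction tends to zero for the parallel algorithm can be deduced from strong asymptotic freeness (Collins & Male, 2014; see also Bordenave & Collins, 2019). Exact exponents are known for the extreme eigenvalues of many *self-adjoint* random matrices (Ducatez, Guionnet, & Husson, 2024; Guionnet, Husson, & Reker, 2026), and Mergny and Potters (2022) express such exponents through a second branch of the Stieltjes transform. The closest work is that of Austin (2025). Using an entropy of Bethe type, he proves a large deviation principle for norms of polynomials in Haar unitaries, with an explicit rate in a nearest-neighbor case. Our statement about the loss of positive definiteness belongs to this line of work, and our lower bound uses the tilting idea of Guionnet and Husson (2020).

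The new part is the upper bound for message passing. Its iteration matrix is not normal, and an eigenvalue can leave the unit disk anywhere. We show that no such eigenvalue, under any update order, is exponentially more likely than a real eigenvalue at $1$. To our knowledge, this exponent has not been computed before.

Section 2 defines the models and states the theorem. Section 3 collects properties of the stationary points. Sections 4 and 5 prove the upper and the lower bound, and Section 6 concludes. Two inequalities used in Section 4 are proved in the Appendix.

## 2. Message Passing in Rotated Gaussian Models

Let $G$ be a connected graph with nodes $1,\dots,n$ and edge set $E$. We allow parallel edges but no loops. Each edge $e$ consists of two half-edges $a$ and $\bar a$. We write $i(a)$ for the node of $a$ and $\partial i$ for the set of half-edges at $i$. A quantity indexed by an edge may also be indexed by either of its halves. Products and powers of vectors are taken element by element, and $\rho$ denotes the spectral radius.

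A model is given by diagonal precisions $Q_{ii}>0$ and interactions $R_e\ne0$. Let $|R|$ be the matrix with entries $\sum_{e=ij}|R_e|/\sqrt{Q_{ii}Q_{jj}}$. Pairwise normalizability means that $\lambda_{\max}(|R|)<1$.

### 2.1 The Gaussian Bethe Free Energy

Let $V$ consist of variances $v_i>0$ and covariances $v_e$ whose correlations $c_e=v_e/\sqrt{v_iv_j}$ lie in $(-1,1)$. The part of the Bethe free energy that depends on $V$ is

$$F(V)=\frac12\sum_i(Q_{ii}v_i-\log v_i-1)+\sum_e\Big(R_ev_e-\frac12\log(1-c_e^2)\Big).\tag{1}$$

We omit the part that depends on the means, since it has the same value at all stationary points.

Differentiating (1) shows that its stationary points correspond one-to-one to the solutions of

$$m_a=\frac{R_a^2}{K_{\bar a}},\qquad K_a=P_{i(a)}+m_a,\qquad P_i=Q_{ii}-\sum_{a\in\partial i}m_a,\qquad m_a>0,\ P_i>0.\tag{2}$$

Here $v_i=1/P_i$, and the approximate marginal on the edge $\{a,\bar a\}$ has precision matrix $\left[\begin{smallmatrix}K_a&R_a\\R_a&K_{\bar a}\end{smallmatrix}\right]$. Stationarity under $V\mapsto tV$ implies that the linear terms of (1) add up to $n/2$. Hence, at a stationary point,

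$$c_a=-\frac{R_a}{\sqrt{K_aK_{\bar a}}},\qquad 1-c_a^2=\frac{P_{i(a)}}{K_a},\qquad 2F(V)=\sum_i\log P_i-\sum_e\log(1-c_e^2).\tag{3}$$

### 2.2 Rotated Models and Sweep Algorithms

Choose independent Haar distributed $N\times N$ orthogonal matrices $O_a$, one for each edge, and put $O_{\bar a}=O_a^T$. The *rotated model* has variables $x_i\in\mathbb R^N$ and unnormalized density $\exp(h^Tx-x^TQ_Nx/2)$, where

$$x^TQ_Nx=\sum_iQ_{ii}\|x_i\|^2+2\sum_{e=\{a,\bar a\}}R_e\,x_{i(a)}^TO_ax_{i(\bar a)}.$$

For $N=1$, this is the original model with random signs. The message into node $i(a)$ along $a$ has the form $\exp(m_a\|x\|^2/2+\eta_a^Tx)$. With $j=i(\bar a)$ and $K$ as in (2), its update is

$$m_a\leftarrow\frac{R_a^2}{K_{\bar a}},\qquad \eta_a\leftarrow-\frac{R_a}{K_{\bar a}}\,O_a\Big(h_j+\sum_{b\in\partial j\setminus\bar a}\eta_b\Big).\tag{4}$$

A *sweep algorithm* is given by an ordered partition of the half-edges into groups and by damping parameters $\epsilon_a\in(0,1]$. Each sweep visits the groups in order and updates the messages of a group simultaneously. The new value of a message is $1-\epsilon_a$ times its old value plus $\epsilon_a$ times the value in (4). A single group gives the parallel algorithm, and singleton groups give the sequential algorithms. We always start from $m=0$.

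### 2.3 The Failure Exponent

We study the regime in which the free energy is unbounded but has a local minimum.

**Assumption A.** *We have $\lambda_{\max}(|R|)>1$, and $F$ has a stationary point $V^*$ with positive definite Hessian.*

Under this assumption, the $m_a$ converge to their values at $V^*$ (Property 2 below). At those values a sweep acts on $\eta$ by an affine map, whose linear part we denote by $T$. We call the algorithm *stable* if $\rho(T)<1$ and *unstable* if $\rho(T)>1$. A stable algorithm converges for every $h$ and every initial $\eta$, because the coefficients of its affine iteration converge. The resulting means are exact (Weiss & Freeman, 2001).

Define

$$\Delta=\inf\{F(V)-F(V^*):\ V\ne V^*\text{ is a stationary point of }F\}.$$

**Theorem 1.** *Under Assumption A, the infimum is attained and $0<\Delta<\infty$. As $N\to\infty$, each of the following events has probability $\exp(-N\Delta+o(N))$:*

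*(1) at least one sweep algorithm is not stable;*

*(2) every sweep algorithm is unstable;*

*(3) $Q_N$ is not positive definite.*

*If $G$ is not bipartite, the same holds for the event*

*(4) $Q_N$ is positive definite, but the undamped parallel algorithm is unstable.*

The failure event of any particular sweep algorithm lies between (2) and (1), so it also has exponent $\Delta$. This remains true if the order and the damping are chosen after seeing the $O_a$.

## 3. Properties of the Stationary Points

For edge weights $z$, define the maps $(Ux)_a=x_{i(a)}$ and $(S\eta)_a=z_aO_a\eta_{\bar a}$. The non-backtracking matrix and, for $|z_e|<1$, its reduction to the nodes are

$$J_N(z)=S(UU^T-I),\qquad H_N(z)=I-U^T(I+S)^{-1}SU.$$

Since $S^2$ is diagonal with entries $z_a^2$, we have

$$x^TH_N(z)x=\sum_i\|x_i\|^2+\sum_{e=\{a,\bar a\}}\frac{z_e^2(\|x_{i(a)}\|^2+\|x_{i(\bar a)}\|^2)-2z_e\,x_{i(a)}^TO_ax_{i(\bar a)}}{1-z_e^2}.$$

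From $I-J_N=I+S-SUU^T$ we obtain

$$\det(I-J_N(z))=\det H_N(z)\prod_e(1-z_e^2)^N,\tag{5}$$

$$U^T(I+S)^{-1}(I-J_N(z))=H_N(z)U^T.\tag{6}$$

Equation (5) is the Ihara–Bass formula in the form of Watanabe and Fukumizu (2011). When $N=1$ and all $O_a=1$, we write $B(z)$ and $H(z)$ for these two matrices.

The next three properties are essentially known (Malioutov et al., 2006; Su & Wu, 2015; Watanabe, 2026). We prove them in the forms we need.

**Property 1.** *For $z\in[0,1)^E$ the following are equivalent: (i) $H(z)$ is positive definite; (ii) there is $y>0$ with $y_a=1+\sum_{b\in\partial i(a)\setminus a}z_by_{\bar b}$ for all $a$; (iii) $\rho(B(z))<1$.*

*Proof:* Assume (i). The off-diagonal entries of $H(z)$ are non-positive, so $x=H(z)^{-1}\mathbf 1$ is positive. The vector $y_a=(x_{i(a)}-z_ax_{i(\bar a)})/(1-z_a^2)$ solves the equations in (ii). If $y_a\le0$, then $y_{\bar b}<0$ for some $b\in\partial i(a)$, which implies $x_{i(\bar b)}<x_{i(a)}$. Repeating this step would decrease $x$ forever, so $y>0$.

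Statement (ii) implies that the non-negative matrix $(UU^T-I)S$ has spectral radius below one, which is (iii). Finally, (iii) and (5) show that $H(tz)$ is non-singular for $0\le t\le1$. Since $H(0)=I$, this gives (i). □

We now normalize the model. Replacing $(R_e,O_a)$ by $(-R_e,-O_a)$ changes neither the probabilities in Theorem 1 nor $\Delta$. The same is true of rescaling the variables $x_i$. We may therefore assume that $R_e<0$ and $v_i^*=1$. From now on, $c\in(0,1)^E$ denotes the correlations at $V^*$. By (2) and (3),

$$Q_{ii}=1+\sum_{a\in\partial i}\frac{c_a^2}{1-c_a^2},\qquad R_e=-\frac{c_e}{1-c_e^2},\qquad F(V^*)=-\frac12\sum_e\log(1-c_e^2).\tag{7}$$

Thus $Q_N=H_N(c)$, and the linear part of the update (4) for $\eta$ at $V^*$ is $J=J_N(c)$.

The Hessian of $F$ is diagonal and positive in the variables $v_e$, and its Schur complement at $V^*$ is $\frac12H(c^2)$ (Cseke & Heskes, 2011, Section 4.2). Assumption A therefore says that $\rho(B(c^2))<1$ and that $H(c)$ has a negative eigenvalue. By the implicit function theorem, the assumption persists under small changes of the model.

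**Property 2.** *In every sweep algorithm, $m$ converges to the solution $m^*$ of (2) belonging to $V^*$. If $c^\dagger$ is the correlation vector of any other stationary point, then the smallest eigenvalue of $H(cc^\dagger)$ is zero, and it is simple.*

*Proof:* The update of $m$ is monotone. Starting from zero, the iterates increase and stay below every solution of (2). They therefore converge to the least solution $m^0$.

Subtracting the equations (2) for two solutions $m'$ and $m''$ and using (3), we find that the vector with entries $(v'_{i(a)}v''_{i(a)})^{1/2}(m'_a-m''_a)$ is fixed by $B(c'c'')$. The correlations of $m^0$ satisfy $c^0\le c$, so $\rho(B(c^0c))<1$. Hence $m^0=m^*$.

For any other solution, $B(cc^\dagger)$ thus has a non-zero fixed vector $\eta\ge0$. By (6), $U^T\eta$ is a non-zero, non-negative null vector of $H(cc^\dagger)$. The Perron–Frobenius theorem completes the proof. □

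**Property 3.** *Let a sequence of models on $G$ converge to the given model. Any sequence of their stationary points has a subsequence that converges to a stationary point of $F$.*

*Proof:* By (2), $R_a^2/Q_{i(\bar a)i(\bar a)}\le m_a\le K_a\le Q_{i(a)i(a)}$. We may therefore assume that $m$ and $K$ converge to positive limits, and it remains to exclude $P_i\to0$.

By (3), $P_{i(a)}/P_{i(\bar a)}=K_a/K_{\bar a}$, so the limits $u_i=\lim\sqrt{P_1/P_i}$ are positive and finite. If one $P_i$ tends to zero, then all do. In the limit we then have $K_a=m_a$ and $m_am_{\bar a}=R_a^2$, hence $m_a=|R_a|u_{i(\bar a)}/u_{i(a)}$. This gives $Q_{ii}u_i=\sum_{a\in\partial i}|R_a|u_{i(\bar a)}$. Thus $\lambda_{\max}(|R|)=1$, contrary to Assumption A. □

## 4. An Upper Bound on the Failure Probability

The proof has three steps. We first show that a failure forces a large term in a loop series, on any surface separating short loops from long ones. We then bound the second moments of these terms. Finally, we find a surface on which all second moments are at most about $e^{-N\Delta}$.

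Throughout, $\nu=N/2$, and $|\cdot|$ applied to an edge vector or a multi-index is the $\ell^1$ norm. The symbol $\lesssim$ denotes an inequality up to a factor polynomial in $N$, valid for large $N$ and uniformly over multi-indices of size at most any fixed multiple of $N$.

### 4.1 Instability and the Loop Series

Introduce a complex variable $w_{ab}$ for every ordered pair of distinct half-edges at a common node. Let $J[w]$ be $J$ with its block $(\bar a,b)$ multiplied by $w_{ab}$, and put

$$p(w)=\det(I-J[w]).$$

Let $\mathbb D$ be the polydisk on which all $|w_{ab}|\le1$, and let $\mathcal Z_N$ be the event that $p$ has a zero in $\mathbb D$.

**Lemma 1.** *All four events of Theorem 1 are contained in $\mathcal Z_N$. If $\det Q_N<0$, then every sweep algorithm is unstable.*

*Proof:* Write $J=J_-+J_+$, where $J_-$ contains the blocks whose input belongs to an earlier group than their output. Regarding $\epsilon$ as a diagonal matrix, we have

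$$T=(I-\epsilon J_-)^{-1}(I-\epsilon+\epsilon J_+).$$

If $T\eta=s\eta$ with $|s|\ge1$, then

$$\eta_a=\frac{\epsilon_a}{s-1+\epsilon_a}\,(sJ_-\eta+J_+\eta)_a .$$

Since $|s-1+\epsilon_a|\ge\epsilon_a|s|$, this says that $\eta=J[w]\eta$ for some $w\in\mathbb D$. This covers events (1), (2) and (4). In event (3), $H_N(tc)$ is singular for some $t\in(0,1]$, so $p(t\mathbf 1)=0$ by (5).

The matrix $\epsilon J_-$ is nilpotent, so $\det(I-T)=\det\epsilon\cdot\det(I-J)$. By (5), this has the sign of $\det Q_N$. If it is negative, $T$ has a real eigenvalue greater than one. □

We use the following standard fact. For every non-trivial reduced word $W$ in the matrices $O_a$ and every $\delta>0$,

$$\tfrac1N\log\mathbb P(|\operatorname{tr}W|>\delta N)\to-\infty.\tag{8}$$

Indeed, $\mathbb E\operatorname{tr}W=o(N)$ by asymptotic freeness (Collins & Śniady, 2006). On each connected component of $O(N)^E$, normalized traces concentrate at speed $N^2$ (Anderson, Guionnet, & Zeitouni, 2010, Section 4.4). The components are related by reflections, which change $\operatorname{tr}W$ by $O(1)$.

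Fix $\kappa>0$ with $(1+\kappa)^2\rho(B(c^2))<1$.

**Lemma 2.** *For every $\delta>0$, outside an event of superexponentially small probability,*

$$|p(w)|\le e^{\delta N}\quad\text{whenever all }|w_{ab}|\le1+\kappa.\tag{9}$$

*Proof:* For every $\lambda\in\mathbb C$ and every integer $L\geq1$,

$$\log|1-\lambda|+\operatorname{Re}\sum_{l=1}^{2L-1}\frac{\lambda^l}{l}\le2L|\lambda|^{2L}.$$

For $|\lambda|\le1$ this follows from the usual bound on Weierstrass factors, and for $|\lambda|>1$ it holds term by term. Summing over the eigenvalues of $J[w]$ and applying Schur's inequality gives

$$\log|p(w)|\le\sum_{l=1}^{2L-1}|\operatorname{tr}J[w]^l|+2L\,\|J[w]^L\|_{\rm HS}^2 .$$

The blocks of $J[w]^l$ are sums over non-backtracking walks, and different walks give different reduced words. Apply (8) to the finitely many words that occur. Uniformly in $w$, the right-hand side is then at most

$$\delta N/2+2LN(1+\kappa)^{2L}\,\mathbf 1^TB(c^2)^L\mathbf 1 .$$

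This is less than $\delta N$ for a sufficiently large fixed $L$. □

The function $1/p$ is a graph zeta function. Its Taylor series is a sum over collections of loops, as in the corrections to message passing of Chertkov and Chernyak (2006) and Johnson, Chernyak, and Chertkov (2009). We group the terms as

$$1/p(w)=\sum_{k\in\mathbb Z_{\ge0}^E}\zeta_k(w),$$

where, for each $e=\{a,\bar a\}$, the polynomial $\zeta_k$ is homogeneous of degree $k_e$ in the variables with first index $a$ or $\bar a$. Thus $k_e$ counts the traversals of $e$.

**Lemma 3.** *Let $\Omega\ni0$ be a bounded, relatively open subset of $[0,\infty)^E$, with relative boundary $\partial\Omega$. For every $\theta>0$ there is $\delta>0$ such that the following holds for large $N$. If (9) holds and $\mathcal Z_N$ occurs, then $\sup_{\mathbb D}|\zeta_k|\ge e^{-\theta N}$ for some $k$ with $\operatorname{dist}(k/\nu,\partial\Omega)\le\theta$.*

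*Proof:* Let $w^0$ be a zero of $p$ with smallest maximum norm. Put $q(z)=p((z_aw^0_{ab})_{ab})=\sum_lq_lz^l$ for $z\in\mathbb C^E$. Then $q(0)=1$ and $q(\mathbf 1)=0$, and $q$ has no zero in the open unit polydisk. The Taylor coefficients of $1/q$ are $\zeta_k=\zeta_k(w^0)$.

Apply Harnack's inequality to $\delta N-\log|q|$ on complex lines through the origin. It gives $|1/q|\le e^{2\sqrt\delta N}$ on the polydisk of radius $1/(1+\sqrt\delta)$. Cauchy's estimates now yield

$$|q_l|\le e^{\delta N}(1+\kappa)^{-|l|},\qquad|\zeta_k|\le e^{\sqrt\delta(2N+|k|)}.$$

Let $\chi$ be the indicator function of $\nu\Omega$. The identities $q\cdot(1/q)=1$ and $q(\mathbf 1)=0$ imply

$$1=\sum_{k,l}\zeta_kq_l\,[\chi(k+l)-\chi(k)].$$

This sum has polynomially many non-zero terms, and they all have $|k|=O(N)$. For small $\delta$, the terms with $|l|>\theta\nu$ are exponentially small. In every other non-zero term, $k/\nu$ is within distance $\theta$ of $\partial\Omega$. If all of those terms had $|\zeta_k|<e^{-\theta N}$, then for $\delta<\theta$ the whole sum would be exponentially small, a contradiction. □

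### 4.2 The Second Moment of the Loop Series

For a multi-index $k=(k_1,\dots,k_d)$, define $D(k)$ by

$$\sum_kD(k)t^k=\det\big(I-(\mathbf 1\mathbf 1^T-I)\operatorname{diag}t\big)^{-\nu}=\Big[\prod_a(1+t_a)\Big(1-\sum_a\frac{t_a}{1+t_a}\Big)\Big]^{-\nu}.\tag{10}$$

The expansion $-\log\det(I-A)=\sum_l\operatorname{tr}A^l/l$ shows that the logarithm of this series has non-negative coefficients. It converges for $t\ge0$ with $\sum_at_a/(1+t_a)<1$. With $(\nu)_k=\Gamma(\nu+k)/\Gamma(\nu)$, put

$$\hat D(k)=D(k)\prod_a\sqrt{k_a!/(\nu)_{k_a}}.$$

**Lemma 4.** *We have* $\displaystyle\ \mathbb E\sup_{\mathbb D}|\zeta_k|^2\lesssim\prod_ec_e^{2k_e}\prod_i\hat D\big((k_a)_{a\in\partial i}\big)$.

*Proof:* The polynomial $\zeta_k$ has polynomially many monomials. By the Cauchy–Schwarz inequality and Parseval's identity, it suffices to bound $\mathbb E|\zeta_k(w)|^2$ uniformly over fixed $w\in\mathbb D$.

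Let $\xi_a\in\mathbb C^N$ be independent standard complex Gaussian vectors, one for each half-edge. For small $w$,

$$\frac1{p(w)}=\mathbb E_\xi\, e^{\xi^*J[w]\xi}=\mathbb E_\xi\prod_i\exp\Big(\sum_{a\ne b\in\partial i}c_aw_{ab}\,y_a^Tx_b\Big),\qquad x_a=\xi_a,\quad y_a=O_a\overline{\xi_{\bar a}}.$$

A monomial contributes only if its degree in $y_{\bar a}$ equals its degree in $x_a$. Hence $\zeta_k$ collects the terms that have total degree $k_a$ in $(x_a,y_a)$ for every $a$.

Write $\overline{\zeta_k(w)}=\zeta_k(\bar w)$ in the same way, using independent copies $x',y'$, and form the $N\times4$ matrices $X_a=(x_a,y_a,x'_a,y'_a)$. For each edge, $X_a$ is standard complex Gaussian and $X_{\bar a}=O_a^T\overline{X_a}\Sigma$, where $\Sigma$ swaps columns $1,2$ and columns $3,4$. Different edges are independent. Apart from the overall factor $\prod_ec_e^{2k_e}$, node $i$ contributes

$$\Theta_i=\exp\sum_{a\ne b\in\partial i}\big(w_{ab}y_a^Tx_b+\bar w_{ab}y_a'^Tx'_b\big)=\exp\Big(\frac12\sum_{a\ne b\in\partial i}\operatorname{tr}X_aW_{ab}X_b^T\Big).\tag{11}$$

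The $4\times4$ matrices $W_{ab}=W_{ba}^T$ have at most one non-zero entry in each row and column, so $\|W_{ab}\|\le1$.

Give the holomorphic polynomials in $X$ the Gaussian inner product $\langle f,g\rangle=\mathbb Ef(X)\overline{g(X)}$. Let $\mathcal I_k$ be the space of homogeneous polynomials of degree $2k$ that are invariant under $X\mapsto OX$. They are polynomials in the ten entries of $X^TX$, so $\dim\mathcal I_k\le\binom{k+9}9$.

After averaging over $O_a$, the edge $e=\{a,\bar a\}$ contracts the functions at its two nodes by the bilinear form

$$(f,g)\mapsto\mathbb E_O\,\mathbb E_X\,(\pi f)(X)\,(\pi g)(O^T\bar X\Sigma).$$

Here $\pi$ is the orthogonal projection onto degree $k_e$ in the first two columns and degree $k_e$ in the last two. This form has operator norm at most one. It is unchanged when $f$ or $g$ is averaged over the orthogonal group, so it depends only on their projections onto $\mathcal I_{k_e}$. Its Hilbert–Schmidt norm is therefore at most $(\dim\mathcal I_{k_e})^{1/2}$. Consequently,

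$$\mathbb E|\zeta_k(w)|^2\le\prod_ec_e^{2k_e}(\dim\mathcal I_{k_e})^{1/2}\prod_i\|\Theta_{i,k}\|,$$

where $\Theta_{i,k}$ is the component of $\Theta_i$ in $\bigotimes_{a\in\partial i}\mathcal I_{k_a}$. Lemma A2 in the Appendix gives $\|\Theta_{i,k}\|\lesssim\hat D((k_a)_{a\in\partial i})$. □

### 4.3 From the Loop Series to the Bethe Free Energy

For a small regularization parameter $\tau>0$, define

$$\Phi_i(t)=-\log\Big[\frac1{1-\tau}\prod_{a\in\partial i}(1+t_a)\Big(1-\tau-\sum_{a\in\partial i}\frac{t_a}{1+t_a}\Big)\Big]$$

for those $t>0$ for which the bracket is positive. Then $e^{\nu\Phi_i}$ is the series (10) with one extra variable fixed at $\tau/(1-\tau)$. In particular, $\Phi_i$ has non-negative Taylor coefficients, and the coefficient of each $t_a$ is at least $\tau$. For $\beta\in[0,\infty)^E$, put

$$\mathcal G(\beta)=\sum_i\sup_t\Big[\sum_{a\in\partial i}\beta_a\log t_a-\Phi_i(t)\Big]+\sum_e\big[(1+\beta_e)\log(1+\beta_e)-\beta_e\log(c_e^2\beta_e)\big].$$

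Since $D(k)\le t^{-k}e^{\nu\Phi_i(t)}$, Lemma 4 and Stirling's formula give

$$\mathbb E\sup_{\mathbb D}|\zeta_k|^2\lesssim e^{-\nu\mathcal G(k/\nu)}.\tag{12}$$

Each supremum is finite, convex and lower semicontinuous on the closed orthant, and therefore continuous there (Rockafellar, 1970, Theorem 10.2). Also, $\mathcal G(0)=0$. As a function of $\log t$, $\Phi_i$ has a positive definite Hessian, and it tends to infinity where the bracket vanishes. For $\beta>0$, the maximizer $t$ is thus interior, unique and smooth in $\beta$, and

$$\partial_e\mathcal G(\beta)=\log\frac{t_at_{\bar a}(1+\beta_e)}{c_e^2\beta_e}.\tag{13}$$

**Lemma 5.** *There is $b_0>0$ with the following property. For every $0<b<\max(\Delta,b_0)$ there is $\tau>0$ such that the connected component $\Omega$ of $\{\mathcal G<2b\}$ containing $0$ is bounded.*

Here $\Delta=\infty$ is allowed, since we have not yet shown that a second stationary point exists.

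*Proof:* *Step 1: growth near the origin.* Take $y$ from Property 1 with $z=c^2$. For a small $\sigma>0$, the numbers $u_a=(1+\sigma)c_a^2y_{\bar a}$ satisfy $\sum_{a'\in\partial i(a)\setminus a}u_{a'}\le y_a$. In the suprema, try $t_a=\sqrt{\beta_au_a/y_a}$. Then

$$t_at_{\bar a}=(1+\sigma)c_a^2\beta_a,\qquad t_at_{a'}\le\frac12\Big(\frac{\beta_au_{a'}}{y_a}+\frac{\beta_{a'}u_a}{y_{a'}}\Big).$$

For small $t$ we have $\Phi_i(t)=\sum_{a<a'}t_at_{a'}+O(\|t\|^3+\tau)$, and the quadratic part is at most $\frac12\sum_{a\in\partial i}\beta_a$. It follows that

$$\mathcal G(\beta)\ge|\beta|\log(1+\sigma)-O(|\beta|^{3/2}+\tau).$$

Hence there are $r_0,b_0>0$ such that $\mathcal G>2b_0$ on $\{|\beta|=r_0\}$ for all small $\tau$. This settles the case $b\le b_0$. From now on, let $b_0<b<\Delta$.

*Step 2: points with small gradient give fixed points of nearby models.* Let $\beta>0$, let $t$ be the maximizer, and put $g=\nabla\mathcal G(\beta)$. For $a\in\partial i$, write

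$$d_a=\frac{t_a}{1+t_a},\qquad\hat d_a=\tau+\sum_{a'\in\partial i\setminus a}d_{a'},\qquad P_i=1-d_a-\hat d_a>0 .$$

The condition $\beta_a=t_a\,\partial\Phi_i/\partial t_a$ becomes

$$\beta_a=\frac{d_a\hat d_a}{P_i},\qquad 1+\beta_a=\frac{(1-d_a)(1-\hat d_a)}{P_i}.\tag{14}$$

Put $\tilde c_e=c_e\exp(g_e/2)$, which is less than one when $g$ is small. By (13) and (14), $t_{\bar a}=\tilde c_a^2\hat d_a/(1-\hat d_a)$.

Consider the model (7) with $\tilde c$ in place of $c$ and with $\tau$ subtracted from every $Q_{ii}$. Set $m_a=\tilde c_a^2/(1-\tilde c_a^2)+d_a$. The $P_i$ above then agree with those in (2), and

$$(1-\tilde c_a^2)K_a=(1-\hat d_a)(1+t_{\bar a}),\qquad(1-\tilde c_a^2)\,m_{\bar a}=\frac{\tilde c_a^2}{(1-\hat d_a)(1+t_{\bar a})}.$$

Multiplying these equations shows that $m$ solves (2) for the new model. It therefore defines a stationary point $\tilde V$ of that model's free energy $\tilde F$.

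By (14), $(1-\tilde c_a^2)K_a/P_{i(a)}=(1+\beta_a)(1+t_a)(1+t_{\bar a})$. Substituting this into (3), and then using (13), gives

$$\begin{aligned}2\tilde F(\tilde V)+\sum_e\log(1-\tilde c_e^2)-n\log(1-\tau)&=\sum_e\log(1+\beta_e)-\sum_i\Phi_i(t)\\&=\mathcal G(\beta)-\beta^Tg.\end{aligned}\tag{15}$$

Suppose that $\tau\to0$ and $g\to0$ along a sequence of points with $2b_0\le\mathcal G(\beta)\le2b$. By Property 3, a subsequence of the $\tilde V$ converges to a stationary point $V$ of $F$. Along it, $\beta$ is bounded, since $\beta_a\le1/P_{i(a)}$ by (14). Equations (7) and (15) then give $b_0\le F(V)-F(V^*)\le b$, contradicting $b<\Delta$.

We can therefore fix a small $\tau>0$ and a $\mu>0$ such that $\|\nabla\mathcal G\|\ge\mu$ at all $\beta>0$ with $2b_0\le\mathcal G(\beta)\le2b$.

*Step 3: deformation.* From each $\beta>0$ with $2b_0<\mathcal G(\beta)<2b$, follow the flow $\dot\beta=-\nabla\mathcal G/\|\nabla\mathcal G\|^2$ until $\mathcal G=2b_0$. Leave the points with $\mathcal G\le2b_0$ fixed. Each trajectory has length at most $2b/\mu$. It stays in the open orthant, because $\beta_a\ge\tau t_a$ and (13) imply $\partial_e\mathcal G<0$ whenever $\beta_e$ is small.

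This defines a continuous map into $\{\mathcal G\le2b_0\}$ that fixes the points near the origin. The strictly positive points of $\Omega$ form a connected dense subset of $\Omega$. Their image is connected and avoids $\{|\beta|=r_0\}$, so it lies in $\{|\beta|<r_0\}$. Hence $\Omega$ is bounded. □

Apply Lemmas 2 and 3 to this $\Omega$, followed by Markov's inequality, (12) and a union bound over $k$. For every $\theta>0$, we obtain

$$\limsup_{N\to\infty}\frac1N\log\mathbb P(\mathcal Z_N)\le2\theta-\frac12\min\{\mathcal G(\beta):\operatorname{dist}(\beta,\partial\Omega)\le\theta\}.$$

The function $\mathcal G$ is continuous and equals $2b$ on $\partial\Omega$. Letting $\theta\to0$ and then increasing $b$ gives

$$\limsup_{N\to\infty}\frac1N\log\mathbb P(\mathcal Z_N)\le-\max(\Delta,b_0).\tag{16}$$

## 5. A Matching Lower Bound

We plant the correlations of a saddle point in one coordinate of the rotated model. This produces a single negative eigenvalue, and a change of measure then gives its probability. We first describe a typical rotated model.

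**Lemma 6.** *There is $\lambda_0>0$ such that, for every $\delta>0$, with probability tending to one,*

$$Q_N\succeq\lambda_0I\qquad\text{and}\qquad\det Q_N\ge e^{N(2F(V^*)-\delta)}.$$

*Moreover, $\frac1N\operatorname{tr}(Q_N^{-1})_{ii}\to1$ and $\frac1N\operatorname{tr}\big(O_a^T(Q_N^{-1})_{i(a)i(\bar a)}\big)\to c_a$ in probability.*

*Proof:* For small $\lambda_0$, Assumption A holds for the model with diagonal $Q_{ii}-\lambda_0$. The first bound follows from (16) and Lemma 1 for that model.

Assumption A also holds for the model (7) with weights $sc$, where $s\in(1,1+\kappa)$ is close to one. By (16), $t\mapsto p(t\mathbf 1)$ has no zero in $|t|\le s$ with probability tending to one. Lemma 2 and Harnack's inequality then give $|p(\mathbf 1)|\ge e^{-\delta N}$. The determinant bound follows from (5) and (7).

Finally, let $Y_L=I+\sum_{l<L}U^TJ^lSU$, with $S$ taken at $z=c$. This is the sum over non-backtracking walks of length at most $L$. For $L\ge1$, (8) shows that its two normalized traces tend to $1$ and $c_a$. By (6),

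$$Q_NY_L=I-U^T(I+S)^{-1}J^LSU .$$

On the event $Q_N\succeq\lambda_0I$, this gives $\|Q_N^{-1}-Y_L\|_{\rm HS}\le C\|J^L\|_{\rm HS}$, with $C$ independent of $L$ and $N$. Since $\|J^L\|^2_{\rm HS}/N\to\mathbf 1^TB(c^2)^L\mathbf 1$, the claim follows by taking $L$ large. □

Let $\mathbb P_\gamma$ be the law of the rotations conditioned on $(O_a)_{11}=\gamma_a$ for all $a$. Split the coordinates of $Q_N$ into the first coordinates of the $n$ nodes and all the others. Let $\mathcal C$ be the principal submatrix on the latter, and let $\mathcal S$ be its $n\times n$ Schur complement in $Q_N$.

**Lemma 7.** *Let $\delta>0$. Under $\mathbb P_\gamma$, with probability tending to one uniformly in $\gamma\in(-1,1)^E$,*

$$\mathcal C\succ0,\qquad\det\mathcal C\ge e^{N(2F(V^*)-\delta)},\qquad\|\mathcal S-H(c\gamma)\|\le\delta .$$

*Proof:* By the Householder decomposition of a Haar matrix, under $\mathbb P_\gamma$ we may write

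$$O_a=\begin{bmatrix}\gamma_a&\sqrt{1-\gamma_a^2}\,\xi_{\bar a}^T\\ \sqrt{1-\gamma_a^2}\,\xi_a&O'_a-(1+\gamma_a)\xi_a\xi_{\bar a}^T\end{bmatrix}.$$

Here $O'_a$ is Haar of size $N-1$, $\xi_{\bar a}$ is an independent uniform unit vector, and $\xi_a=O'_a\xi_{\bar a}$.

Let $Q'$ be the rotated model built from the $O'_a$. Let $\Xi$ have one column for each half-edge $a$, namely $\xi_a$ placed at node $i(a)$. With $\sigma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, we have

$$\mathcal C=Q'+\Xi M\Xi^T,\qquad M=\bigoplus_e\frac{c_e(1+\gamma_e)}{1-c_e^2}\,\sigma .$$

Given $O'$, the vectors belonging to different edges are independent and uniform. Lemma 6 therefore shows that $A=\Xi^TQ'^{-1}\Xi$ converges in probability to $\bigoplus_e(I+c_e\sigma)$. The matrix $A$ does not depend on $\gamma$, so uniformly in $\gamma$,

$$A^{-1}+M\to\bigoplus_e\frac{I+c_e\gamma_e\sigma}{1-c_e^2}\succ0 .$$

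It follows that $\mathcal C\succ0$ and that $\det\mathcal C/\det Q'=\det A\det(A^{-1}+M)$ is bounded away from zero. Together with Lemma 6, this proves the first two claims.

Woodbury's identity gives $\Xi^T\mathcal C^{-1}\Xi=(A^{-1}+M)^{-1}$. Dropping the index $e$, the limiting contribution of an edge to $\mathcal S-I$, on its two nodes, is therefore

$$\frac{c^2I-c\gamma\sigma}{1-c^2}-\frac{c^2(1-\gamma^2)}{1-c^2}\cdot\frac{I-c\gamma\sigma}{1-c^2\gamma^2}=\frac{c^2\gamma^2I-c\gamma\sigma}{1-c^2\gamma^2}.$$

This is its contribution to $H(c\gamma)-I$. □

*Proof of Theorem 1:* Let $V^\dagger\ne V^*$ be any stationary point, and let $\delta>0$. By Property 2, $H(cc^\dagger)$ is positive semidefinite, and its kernel is spanned by a positive vector. If $G$ is not bipartite, then $H(-cc^\dagger)\succ0$. Indeed, its quadratic form at $x$ is at least that of $H(cc^\dagger)$ at $(|x_i|)_i$, so a null vector would have no zero entry and would change sign across every edge.

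For $t>1$ we have $\rho(B(tcc^\dagger))>1$, so $H(tcc^\dagger)$ is not positive definite, by Property 1. For $t>1$ close to one it is non-singular, because its determinant is a non-zero rational function of $t$. We can therefore choose a small closed ball $\mathcal B$ of moment parameters, within distance $\delta$ of $V^\dagger$, whose correlation vectors $\gamma$ all satisfy:

- $H(c\gamma)$ has one eigenvalue in $(-\delta,0)$, and its other eigenvalues are positive;
- $H(-c\gamma)\succ0$ if $G$ is not bipartite.

Let $\mathcal A_N$ be the event that

$$\det Q_N<0,\qquad Q_N+2\delta I\succ0,\qquad\det(Q_N+2\delta I)\ge e^{2N(F(V^*)-\delta)},$$

and, if $G$ is not bipartite, that the model with rotations $-O_a$ is positive definite.

Adding $2\delta$ to the diagonal of $Q_N$ on the first coordinates alone replaces $\mathcal S$ by $\mathcal S+2\delta I$. Once the matrix is positive definite, adding $2\delta$ on the other coordinates can only increase its determinant. Lemma 7, applied to $\gamma$ and to $-\gamma$ with a sufficiently small tolerance, thus gives $\mathbb P_\gamma(\mathcal A_N)\to1$ uniformly over $\mathcal B$.

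For $x\in\mathbb R^{nN}$, define $V(x)$ by $v_i=\|x_i\|^2/N$ and $v_e=x_{i(a)}^TO_ax_{i(\bar a)}/N$. Put

$$Z(\mathcal B)=(2\pi)^{-nN/2}\int_{V(x)\in\mathcal B}e^{-x^TQ_Nx/2}\,dx .$$

The event $\mathcal A_N$ and the Haar law are invariant under orthogonal changes of basis at the nodes. In computing $\mathbb E[1_{\mathcal A_N}Z(\mathcal B)]$, we may therefore rotate each $x_i$ onto the first axis. The correlations of $V(x)$ then become the entries $(O_a)_{11}$, which are independent with densities proportional to $(1-\gamma_e^2)^{(N-3)/2}$. Polar coordinates and Stirling's formula give

$$\mathbb E[1_{\mathcal A_N}Z(\mathcal B)]=\int_{\mathcal B}\mathbb P_{\gamma(V)}(\mathcal A_N)\,e^{-NF(V)+O(\log N)}\,dV\ \ge\ e^{-N\max_{\mathcal B}F-o(N)}.$$

On $\mathcal A_N$, with $C=\max_{\mathcal B}\sum_iv_i$, we also have

$$Z(\mathcal B)\le e^{C\delta N}\det(Q_N+2\delta I)^{-1/2}\le e^{-NF(V^*)+(C+1)\delta N}.$$

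Comparing the two bounds yields

$$\liminf_{N\to\infty}\frac1N\log\mathbb P(\mathcal A_N)\ge-\max_{\mathcal B}F+F(V^*)-(C+1)\delta .$$

By Lemma 1, $\mathcal A_N$ is contained in events (1), (2) and (3). Replacing all $O_a$ by $-O_a$ preserves the Haar law and turns $J$ into $-J$. If $G$ is not bipartite, this maps $\mathcal A_N$ into event (4).

Now let $\delta\to0$ and optimize over $V^\dagger$. Each event of the theorem has $\liminf\frac1N\log\mathbb P\ge-\Delta$. Together with (16) and Lemma 1, this proves the stated exponents and shows that $\Delta\ge b_0>0$.

It remains to show that $\Delta$ is finite and attained. For a small fixed $\theta>0$, all $(O_a)_{11}$ exceed $1-\theta$ with probability $e^{-O(N)}$. In that case, the submatrix of $Q_N$ on the first coordinates is close to $H(c)$ and has a negative eigenvalue. By (16), $\Delta<\infty$. The infimum is attained because the set of stationary points is compact, by Property 3, and $V^*$ is isolated in it. □

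**Example** Take the complete graph on $n\ge4$ nodes, with $Q_{ii}=1$ and $R_e=r$, where $1/(n-1)<r<1/(2\sqrt{n-2})$. This is one of the regular models considered by Cseke and Heskes (2011).

The stationary points satisfy $v_i=1+\sum_{j\ne i}f(r^2v_iv_j)$, where $f(x)=(\sqrt{1+4x}-1)/2$. Divide this equation by $v_i$ and compare two nodes. Since $f(x)/x$ is decreasing, all $v_i$ must be equal. There are thus exactly two stationary points, whose absolute correlations $c_-<c_+$ solve $r=c/(1+(n-2)c^2)$. Assumption A holds because $(n-2)c_-^2<1$, and (3) gives

$$\Delta=\frac{n(n-3)}4\log\frac{1-c_-^2}{1-c_+^2}-\frac n2\log\frac{c_+}{c_-}.$$

For $n=5$ and $r=0.27$, this is $\Delta\approx0.714$. With $c_-=1/s$ and $c_+=s/(n-2)$, the same formula gives the exact exponent of $\mathbb P(\rho(J_N(\mathbf 1))\ge s)$ for all $\sqrt{n-2}<s<n-2$. □

## 6. Conclusions

Beyond pairwise normalizability, a non-degenerate local minimum of the Bethe free energy guarantees convergence on all but an exponentially small fraction of the rotated models. The exponent is the height of the lowest saddle point above that minimum. The saddle points are never reached by the variance updates, yet they determine the reliability of the algorithm. No choice of sweep order or damping changes the exponent.

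The theorem also covers the fractional free energies of Cseke and Heskes (2011) when each $1/\alpha_e$ is an integer. Split the edge $e$ into $1/\alpha_e$ parallel edges of weight $\alpha_eR_e$. At a stationary point these edges have equal covariances, so the stationary values of (1) are those of the fractional free energy. Its gap is then the failure exponent of the split model with independent rotations.

Our result is asymptotic in $N$ for a fixed graph, and it does not give the failure probability for random signs or for random permutation covers. If only positive definite models are counted, it determines the exponent for the undamped parallel algorithm on non-bipartite graphs. For other sweep algorithms and for bipartite graphs, it shows that this restricted exponent is at least $\Delta$. Its exact value in those cases remains open.

## Appendix A. Properties and Proofs

**Lemma A1.** *For every $d$ there is $C$ such that, for all $\nu\ge1$ and all $k',k''\in\mathbb Z_{\ge0}^d$,*

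$$\hat D(k')\hat D(k'')\le(2+|k'|+|k''|)^C\,\hat D(k'+k'').$$

*Proof:* We use the classical connection between (10) and Laguerre polynomials (Even & Gillis, 1976). Define polynomials $L_k$ of degree $k$ by

$$\sum_k\sqrt{(\nu)_k/k!}\;L_k(x)\,t^k=(1+t)^{-\nu}e^{xt/(1+t)}.$$

If $x$ has the gamma distribution with shape $\nu$, then (10) says that $\hat D(k)=\mathbb E\prod_aL_{k_a}(x)$. The case $d=2$ shows that the $L_k$ are orthonormal. Hence

$$\hat D(k_1,\dots,k_d)=\sum_{l\le k_1+k_2}\hat D(k_1,k_2,l)\,\hat D(l,k_3,\dots,k_d).$$

This is a sum of polynomially many non-negative terms. Taking the largest terms for $k'$ and $k''$ reduces the lemma, by induction, to $d=3$. Smaller $d$ follow by setting indices to zero.

For $d=3$, the determinant in (10) is $1-t_2t_3-t_1t_3-t_1t_2-2t_1t_2t_3$. Thus $\hat D(k)$ is the sum of the terms

$$\mathcal T(u)=\frac{2^{u_0}(\nu)_M}{u_0!\,u_1!\,u_2!\,u_3!}\prod_{a=1}^3\sqrt{\frac{k_a!}{(\nu)_{k_a}}}$$

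over the $u\in\mathbb Z_{\ge0}^4$ with $k_a=M-u_a$ for $a=1,2,3$, where $M=\sum_ju_j$. It suffices to show that $\mathcal T(u'+u'')\ge\mathcal T(u')\mathcal T(u'')$.

For a pair $x=(x',x'')$, put

$$\ell_\nu(x)=\log\frac{(\nu)_{x'+x''}}{(\nu)_{x'}(\nu)_{x''}}=\int_0^{x'}\!\!\int_0^{x''}\psi_1(\nu+s+t)\,dt\,ds,$$

where $\psi_1(s)=\sum_{j\ge0}(s+j)^{-2}$. Regarding $u_j$, $k_a$ and $M$ as pairs, we must show that

$$\ell_\nu(M)-\sum_j\ell_1(u_j)+\frac12\sum_a\big[\ell_1(k_a)-\ell_\nu(k_a)\big]\ge0.\tag{17}$$

If $\ell_1(M)=0$, all terms vanish. Otherwise, let $\vartheta=\ell_\nu(M)/\ell_1(M)\in(0,1]$.

The function $\psi_1$ is log-convex, so $\psi_1(\nu+s)/\psi_1(1+s)$ is non-decreasing in $s$. Its average over an interval of length $x''$, with weight $\psi_1(1+s)$, does not decrease when the interval moves to the right. The ratio $\ell_\nu(x)/\ell_1(x)$ is a weighted mean of these averages over left endpoints in $[0,x']$. It is therefore non-decreasing in $x'$, and by symmetry in $x''$.

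In particular, $\ell_\nu(k_a)\le\vartheta\,\ell_1(k_a)$. The left-hand side of (17) is thus at least

$$\vartheta\Big[\ell_1(M)-\sum_j\ell_1(u_j)\Big]+(1-\vartheta)\Big[\frac12\sum_a\ell_1(k_a)-\sum_j\ell_1(u_j)\Big].$$

The function $\ell_1(x)=\log\binom{x'+x''}{x'}$ is non-negative, and it is superadditive by Vandermonde's identity. Each $u_j$ is a summand of at least two of the $k_a$. Both brackets are therefore non-negative. □

**Lemma A2.** *Let $\Theta$ be a function of the form (11), with $W_{ba}=W_{ab}^T$ and $\|W_{ab}\|\le1$. Its component $\Theta_k$ in $\bigotimes_a\mathcal I_{k_a}$ satisfies $\|\Theta_k\|\lesssim\hat D(k)$.*

*Proof:* Let $\mathcal D$ be the set of complex symmetric $4\times4$ matrices of norm less than one. For $Z\in\mathcal D$, put $\varphi_Z(X)=\exp(\frac12\operatorname{tr}XZX^T)$. A Gaussian integration gives

$$\langle\varphi_Z,\varphi_{Z'}\rangle=\det(I-Z\bar Z')^{-\nu}.\tag{18}$$

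We use the following theorem (Hua, 1963; Faraut & Korányi, 1990). For $\nu>4$, the right-hand side of (18) is the reproducing kernel of the space of holomorphic functions in $L^2(\mathcal D,\omega)$, where $\omega$ is the probability measure proportional to $\det(I-Z\bar Z)^{\nu-5}dZ$. The normalizing factor of $\omega$ is at most polynomial in $\nu$, as one sees by restricting the integral to $\|Z\|\le\nu^{-1/2}$.

The homogeneous parts of the $\varphi_Z$ span the spaces $\mathcal I_k$. Hence the map $f\mapsto\tilde f$, with $\tilde f(Z)=\langle f,\varphi_{\bar Z}\rangle$, is an isometry from $\mathcal I_k$ to the homogeneous polynomials of degree $k$ in $L^2(\omega)$. Applying it in each variable $X_a$ gives

$$\|\Theta_k\|^2=\int|\tilde\Theta_k|^2\prod_ad\omega(Z_a).$$

Formula (18) holds, as an identity of power series, for any number of columns. Therefore $\tilde\Theta_k$ is the part of multidegree $k$ of

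$$\det\big(I-W\operatorname{diag}(Z_a)\big)^{-\nu}=\exp\Big(\nu\sum_l\frac1l\sum_{a_1,\dots,a_l}\operatorname{tr}\,W_{a_la_1}Z_{a_1}W_{a_1a_2}Z_{a_2}\cdots W_{a_{l-1}a_l}Z_{a_l}\Big),$$

where $W$ is the block matrix $(W_{ab})$ with $W_{aa}=0$.

Let $s_{1a}\ge\dots\ge s_{4a}$ be the singular values of $Z_a$. By the singular value inequalities for traces and products (Horn & Johnson, 1991, Section 3.3), each trace has modulus at most $\sum_{r=1}^4s_{ra_1}\cdots s_{ra_l}$. It vanishes if two cyclically consecutive indices coincide. Comparing with the same expansion of (10), degree by degree, we obtain

$$|\tilde\Theta_k|\le\sum_{k^1+\dots+k^4=k}\ \prod_{r=1}^4D(k^r)\prod_as_{ra}^{\,k^r_a}.$$

We have $\det(I-Z_a\bar Z_a)=\prod_r(1-s_{ra}^2)$. Keeping one term of the binomial series for $(1-s^2)^{-(\nu-5)}$ shows that

$$s^{2j}(1-s^2)^{\nu-5}\le\frac{j!}{(\nu-5)_j}\lesssim\frac{j!}{(\nu)_j}.$$

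It follows that $\|\Theta_k\|\lesssim\max\prod_{r=1}^4\hat D(k^r)$, where the maximum is over all splittings $k=k^1+\dots+k^4$. Three applications of Lemma A1 complete the proof. □
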